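\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for the Least-Squares Hessian of Analytic Models\\ and the Limits of the Fisher Information Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practical identifiability is usually read from the Fisher matrix $F$ at a least-squares fit, although the curvature of the loss is given by the full Hessian $K$. We prove that measurement noise forces the two spectra apart when $F$ is sloppy. Consider a model with $k$ parameters in a box, bounded and analytic on a complex neighborhood of the box, and data with Gaussian noise of standard deviation $\sigma$. With high probability, at every point where the gradient in the free parameters is below a tolerance $\eps$, the $j$-th largest eigenvalue of $K$ in absolute value is at least $\sigma\sqrt{\lambda_j(F)}-\eps$, up to factors whose logarithms sum over $j$ to $O(k\log k)$. This order of the error requires the analyticity constants, the data norm, $1/\sigma$ and $\log(1/\eps)$ to be polynomial in $k$; no assumption is made on rank, residual size or uniqueness of the fit. For large $k$, a geometric Fisher spectrum therefore forces a Hessian spectrum that decays at most half as fast on a logarithmic scale, apart from its last $o(k)$ eigenvalues. Examples show that neither the exponent $\frac12$ nor the order of the error can be improved under these hypotheses. For global minimizers we also prove a bound that does not involve $k$. If the outputs are bounded and analytic in time, the Fisher matrix captures a fixed fraction of the curvature in only logarithmically many directions per observed channel. With the analyticity constants, the noise level and the number of channels fixed, an interior best fit can pass the relative-error test for the Fisher approximation with probability one half only if the number of measurements is exponential in $k$.
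\end{abstract}

\section{Introduction}

Mechanistic models in biology often have many more parameters than their data can determine. Profile likelihood detects the undetermined ones through repeated optimization \cite{Raue}. In large models it is commonly replaced by an eigenvalue analysis of the Fisher matrix $F=J^\top J$, where $J$ is the Jacobian of the output at the fit. The resulting spectra are typically \emph{sloppy}: the eigenvalues fall roughly geometrically over many orders of magnitude \cite{Gutenkunst,Waterfall}. The interpretation of these eigenvalues as curvatures of the loss rests on the approximation $K\approx F$, which drops the product of the residual with the second derivatives of the model. The dropped term is usually regarded as minor at the best fit, and $F$ is taken to share the spectrum of $K$ \cite[Sec.~II]{TMS}.

Wang and Hao \cite{WH} recently developed an identifiability theory that keeps this term. They showed that it can restore Lipschitz stability along null directions of $F$, and that the scalar $\rho=\|F^{-1/2}(K-F)F^{-1/2}\|_2$ controls the error of Fisher-based identifiability metrics when $\rho<1$. In their applications the correction was concentrated at the bottom of the spectrum. For one HIV patient it raised the smallest eigenvalue from $5.11\times10^{-6}$ to $4.81\times10^{-3}$. In an amyloid-$\beta$ model it raised the number of eigenvalues above $10^{-6}$ from 65 to 90. Their theorems take the fitted point and its residual as given. They leave open whether such corrections are accidents of particular data sets, how large they must be, and whether the Fisher approximation can be adequate for a large model at all.

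Several earlier results bear on these questions. The comparison of observed and expected information, and its relation to the curvature of the model, are classical \cite{EH,BW}. P\'azman's density formula for the least-squares estimator \cite{Pazman} contains the ratio $\det K/\sqrt{\det F}$, which concerns the product of all eigenvalues and requires $F$ to be nonsingular. Hansen and Sokol \cite{HS} identified $\operatorname{tr}(K^{-1}F)$ with the divergence of the fitted values and bounded its mean by the degrees of freedom. Transtrum, Machta and Sethna \cite{TMS} argued that the predictions of a sloppy model form a thin \emph{hyperribbon} and that typical fits lie on its boundary. Quinn et al.\ \cite{Quinn} proved the thinness for analytic outputs. For mixture models, Polyanskiy and Wu \cite{PW} proved a related collapse of the nonparametric maximum likelihood estimator to logarithmically many atoms. We know of no earlier lower bound on the spectrum of $K$ in terms of the spectrum of $F$ at noisy fits of general analytic models.

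In this paper we prove such a bound. For analytic models on a parameter box and Gaussian data, Theorem~\ref{thm:sqrt} states that
\[
\lambda_j(K)\ \gtrsim\ \sigma\sqrt{\lambda_j(F)}
\]
at all local minimizers simultaneously, with high probability, in an averaged logarithmic sense and down to a chosen tolerance. Since $\sigma\sqrt\lambda\gg\lambda$ when $\lambda\ll\sigma^2$, Fisher eigenvalues far below the noise variance underestimate the curvature, with a limited number of exceptions. The theorem also covers saddle points, fits on the boundary and incompletely converged fits. Theorem~\ref{thm:ribbon} treats global minimizers of twice differentiable models whose predictions lie in a hyperribbon. Theorem~\ref{thm:time} applies it to outputs that are analytic in time. There, the criterion $\rho<1$ of \cite{WH} can hold at an interior best fit with probability one half only if the sample size is exponential in the number of parameters per observed channel.

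\section{Methods}

\subsection{Overview of the analysis}

Differentiating the stationarity condition with respect to the data $y$ gives
\begin{equation}\label{eq:response}
K\,\frac{\partial\eta^*}{\partial y}=J^\top .
\end{equation}
If $K$ is much smaller than $\sigma\sqrt F$ in some direction, a change of the data of size $\sigma$ would move the estimate $\eta^*$, to first order, far beyond the parameter box. A bounded estimate can be this steep at typical data only by oscillating many times. We bound the number of oscillations by B\'ezout's theorem. This limits the product of all large singular values of the response, and hence the total amount by which $K$ can fall below $\sigma\sqrt F$.

The strategy follows Yomdin's quantitative Sard theory \cite{YC}; see \cite{LRT} for bounds with explicit dependence on the dimension. Here the constants must be only singly exponential in $k$, and the stationary points may be degenerate. We obtain this by selecting approximate stationary points with a single polynomial barrier, a variant of the critical point method of real algebraic geometry \cite{Warren}. Integration over random spheres, which extends Kane's use of random circles \cite{Kane}, removes the dependence on the number of measurements. For global minimizers no counting is needed, because the fitted values are the gradient of a convex function of the data \cite{HS}.

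\subsection{Loss, Hessian and Fisher matrix}

We assume that the parameters, usually in logarithmic coordinates, are confined to a box, which we rescale to $\Theta=[-1,1]^k$. The outputs of $L$ channels at $N$ times are stacked into $h(\eta)\in\R^n$, $n=NL$, and $h$ is $C^2$ near $\Theta$. For data $Y\in\R^n$ the loss is
\[
l(\eta)=\tfrac12\|h(\eta)-Y\|_2^2 .
\]
A coordinate $\eta_i$ is \emph{free} if $|\eta_i|<1$, and $k'\le k$ denotes the number of free coordinates. All derivatives are taken with respect to these:
\[
J=\nabla h,\qquad F=J^\top J,\qquad K=\nabla^2l=F+\sum_{a=1}^n\bigl(h_a-Y_a\bigr)\nabla^2h_a .
\]
Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order. At a local minimizer $K\succeq0$, so $s_j(K)=\lambda_j(K)$. We write $\log^+x=\max\{\log x,0\}$.

\begin{assumption}[Gaussian data]\label{ass:noise}
$Y\sim\mathcal N(\mu,\sigma^2I_n)$ with $\sigma>0$. The mean $\mu\in\R^n$ is arbitrary, so the model may be misspecified.
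\end{assumption}

\begin{assumption}[Analytic dependence on the parameters]\label{ass:analytic}
There are $b\in(0,1]$ and $B\ge\sigma$ such that $h$ extends holomorphically to $\{\zeta\in\mathbb C^k:\operatorname{dist}_\infty(\zeta,\Theta)<b\}$ and satisfies $\|h\|_2\le B$ there.
\end{assumption}

\begin{definition}[Stationarity to a tolerance]
A point $\eta\in\Theta$ is \emph{$\eps$-stationary} if $|\partial l/\partial\eta_i|\le\eps$ for every free coordinate $i$.
\end{definition}

Every local minimizer on $\Theta$ is $\eps$-stationary for all $\eps>0$.

\begin{definition}[Directions captured by the Fisher matrix]
At a point with $K\succeq0$, and for $\tau>0$ and $\eps\ge0$, let $m_\eps(\tau)$ be the number of positive eigenvalues of $F-\tau(K+\eps I)$.
\end{definition}

Thus $m_0(\tau)$ is the largest dimension of a subspace on which $F$ accounts for more than the fraction $\tau$ of the curvature. If $F\succ0$, then $K\preceq(1+\rho)F$, so
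\begin{equation}\label{eq:rho-m}
m_0(\tau)=k'\qquad\text{for all }\tau<\frac1{1+\rho}.
\end{equation}

\subsection{The Hessian spectrum at stationary points}

\begin{theorem}[Square-root law]\label{thm:sqrt}
Let Assumptions~\ref{ass:noise} and~\ref{ass:analytic} hold. Fix $\alpha\in(0,1)$ and $\eps\in(0,B^2]$, and set
\begin{equation}\label{eq:budget}
d:=\Bigl\lceil13+\log_2\frac{B^2}{b^4\eps}\Bigr\rceil,\qquad
\cE:=3k\log(24kd)+k\log\frac1b+\log\frac1\alpha .
\end{equation}
Outside an event of probability at most $\alpha$, if $\|Y\|_2\le B$, then every $\eps$-stationary point has the following properties.
\begin{enumerate}
\item[(1)] \emph{Determinant bound.}
\[
\tfrac12\log\det\bigl(I+\sigma^2(K^2+\eps^2I)^{-1}F\bigr)\le\cE .
\]
\item[(2)] \emph{Total shortfall of the spectrum.}
\begin{equation}\label{eq:law}
\sum_{j=1}^{k'}\log^+\frac{\sigma\sqrt{\lambda_j(F)}}{s_j(K)+\eps}\ \le\ \cE .
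\end{equation}
\item[(3)] \emph{Individual eigenvalues.} For $j,r\ge1$ with $j+r-1\le k'$,
\[
s_j(K)+\eps\ \ge\ e^{-\cE/r}\,\sigma\sqrt{\lambda_{j+r-1}(F)} .
\]
\end{enumerate}
If Assumption~\ref{ass:noise} is replaced by the assumption that the coordinates of $Y$ are independent with densities bounded by $1/(2\sigma)$, the same conclusions hold with $\cE+2k\log n$ in place of $\cE$.
\end{theorem}

The restriction $\|Y\|_2\le B$ costs little, because $B$ may be enlarged and enters $\cE$ only through a double logarithm. The tolerance enters in the same way. Every term in Eq.~\eqref{eq:law} is nonnegative, so stiff directions cannot compensate for weak ones. For fixed $\alpha$, the average term is at most the logarithm of a polynomial in $k$, $d$ and $1/b$. By comparison, the logarithms of a geometric spectrum extend over a range of order $k$.

\begin{corollary}[Halving of the spectral slope]\label{cor:slope}
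In the Gaussian setting of Theorem~\ref{thm:sqrt}, let $k\ge2$ and suppose that $B$, $1/b$, $1/\sigma$, $1/\alpha$ and $\log(1/\eps)$ are at most $k^{C}$. Then $\cE=O(k\log k)$. With $r=\lceil\sqrt{k\log k}\,\rceil$, wherever the conclusions of the theorem hold,
\[
\log\bigl(s_j(K)+\eps\bigr)\ \ge\ \tfrac12\log\lambda_{j+r}(F)-O\bigl(\sqrt{k\log k}\bigr),\qquad 1\le j\le k'-r,
\]
with constants depending only on $C$. In particular, if $\log\lambda_j(F)\ge-cj-o(k)$ uniformly in $j\le k'$ for a fixed $c>0$, then $\log(s_j(K)+\eps)\ge-\frac c2j-o(k)$ uniformly in $j\le k'-r$.
\end{corollary}

The choice $\eps=e^{-k^2}$ is allowed and makes the tolerance negligible in the last bound. The next corollary shows how the failure of the Fisher approximation can be recognized from $F$ alone.

\begin{corollary}[Fisher eigenvalues below the noise floor]\label{cor:floor}
At any point with $K\succeq0$ where Theorem~\ref{thm:sqrt}(1) holds, and for every $\tau>0$,
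\[
\sum_{j=1}^{m_\eps(\tau)}\log^+\frac{\tau\sigma}{\sqrt{\lambda_j(F)}}\ \le\ \cE .
\]
Suppose in addition that $\lambda_{j_0+i}(F)\le\tau^2\sigma^2q^{-2i}$ for $1\le i\le k'-j_0$, where $j_0\ge0$ and $q>1$. Then
\[
m_\eps(\tau)\le j_0+\sqrt{2\cE/\log q}.
\]
\end{corollary}

For fixed $q$ and under the hypotheses of Corollary~\ref{cor:slope}, no local minimizer has more than $O(\sqrt{k\log k})$ captured directions beyond the $j_0$ leading ones.

\subsection{Global minimizers in a hyperribbon}

For the global fit, the dependence on $k$ can be removed if the predictions are confined to a thin box. Analyticity in the parameters is not needed. Let $e_r$ denote the $r$-th elementary symmetric polynomial.

\begin{theorem}[Dimension-free bound on the captured directions]\label{thm:ribbon}
Let Assumption~\ref{ass:noise} hold. Suppose that there are an orthonormal basis $u_1,\dots,u_n$ of $\R^n$ and numbers $z_i$ and $w_i$ with $|\langle h(\eta),u_i\rangle-z_i|\le w_i$ for all $\eta\in\Theta$. Put $\omega_i:=\sqrt{2/\pi}\,w_i/\sigma$. Then for all integers $j\ge0$, $r\ge1$ and all $\tau>0$,
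\begin{equation}\label{eq:ribbon}
\Prob\bigl(\text{some global minimizer has }m_0(\tau)\ge j+r\bigr)\ \le\ \tau^{-r}e_r(\omega_{j+1},\dots,\omega_n).
\end{equation}
\end{theorem}

The case $r=1$ can also be extracted from the argument of Hansen and Sokol \cite{HS}; larger $r$ gives a faster tail. The constant in $\omega_i$ is optimal. To see this, take $h(\eta)=(w_1\eta_1,\dots,w_k\eta_k)$, $\mu=0$, $j=0$, $r=k$ and $\tau\uparrow1$. The left side is $\prod_i\Prob(|Y_i|<w_i)$, which is asymptotic to $\prod_i\omega_i$ as $\max_iw_i/\sigma\to0$.

\section{Results}

\subsection{Sample size required by the Fisher approximation in dynamical models}

The hyperribbon in Theorem~\ref{thm:ribbon} is supplied by Chebyshev approximation, as in \cite{Quinn}. For $q>1$, let $\mathcal B_q$ be the open ellipse with foci $0$ and $T$ whose semiaxes sum to $qT/2$.

\begin{theorem}[Outputs that are analytic in time]\label{thm:time}
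Let Assumption~\ref{ass:noise} hold. Suppose that, for every $\eta\in\Theta$, each of the $L$ output channels is a holomorphic function of time on $\mathcal B_q$, bounded there by $A$. Let the $N$ sampling times in $[0,T]$ be arbitrary and fixed, and set
\[
\Gamma:=\frac{2LA\sqrt N}{\sigma(1-q^{-1})^2}.
\]
\begin{enumerate}
\item[(1)] For $\tau>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$ every global minimizer satisfies
\[
m_0(\tau)\le L\Bigl\lceil\frac{\log^+\bigl(\Gamma/(\tau\alpha)\bigr)}{\log q}\Bigr\rceil .
\]
\item[(2)] For $\rho_0\ge0$,
\[
\Prob\bigl(\text{some global minimizer is interior and has }F\succ0,\ \rho\le\rho_0\bigr)\le(1+\rho_0)\,\Gamma\,q^{1-k/L}.
\]
In particular, this probability can reach $\frac12$ for $\rho_0=1$ only if
\[
N\ \ge\ \Bigl(\frac{\sigma(1-q^{-1})^2}{8LA}\Bigr)^2q^{2k/L-2}.
\]
\end{enumerate}
\end{theorem}

With $A$, $q$, $L$ and $\sigma$ fixed and $N$ subexponential in $k$, a typical best fit therefore has one of three features. It lies on the boundary of the box, it has a singular Fisher matrix, or it has an exponentially large $\rho$. The first is the parameter evaporation described in \cite{TMS}. The other two are the situations treated in \cite{WH}.

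Both analyticity hypotheses hold for differential equations with analytic right-hand sides, and the constants need not grow with the size of the network.

\begin{proposition}[Ordinary differential equations]\label{prop:ode}
Let $\dot x=f(x,\eta)$, with a fixed initial state, have real solutions satisfying $\|x(t,\eta)\|_\infty\le A_0$ on $[0,T]\times\Theta$, and let $L$ state coordinates be observed. Suppose that $f$ is holomorphic with $\|f\|_\infty\le V$ at all complex points whose $\ell_\infty$ distance from $\{(x(t,\eta),\eta)\}$ is less than $2a$, where $0<a\le1$. Then Assumption~\ref{ass:analytic} and the analyticity hypothesis of Theorem~\ref{thm:time} hold with
\[
b=ae^{-VT/a},\qquad A=A_0+a,\qquad q=1+\frac{2a}{VT},\qquad B=\max\{\sigma,A\sqrt{NL}\}.
\]
\end{proposition}

\subsection{A sloppy model that attains the square-root law}

\begin{proposition}[Optimality of the exponent]\label{prop:circle}
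Fix $q>1$ and $\sigma=1$. Let
\[
h(\eta)=\bigl(q^{-j}\cos\pi\eta_j,\ q^{-j}\sin\pi\eta_j\bigr)_{j=1}^k,\qquad \mu\in h(\Theta).
\]
With probability tending to one as $k\to\infty$, the global minimizer is unique and interior, $\lambda_j(F)=\pi^2q^{-2j}$, and
\[
\frac\pi k\sqrt{\lambda_j(F)}\ \le\ \lambda_j(K)\ \le\ \pi k\sqrt{\lambda_j(F)},\qquad 1\le j\le k .
\]
\end{proposition}

This model satisfies the hypotheses of Corollary~\ref{cor:slope}, with $b=1$ and a bound $B=O(\sqrt k)$ that also covers the data with high probability. The factor $\frac12$ in that corollary therefore cannot be lowered.

\subsection{Exceptional eigenvalues produced by chaotic sensitivity}

It is natural to ask whether the law holds for each eigenvalue separately with a polynomial factor. A chaotic recursion, with its states treated as parameters, shows that it does not.

\begin{proposition}[Optimality of the total error]\label{prop:chaos}
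Let $\sigma=1/k$, $\mu=0$, $\eps=k^{-2k}$, and
\[
h_1(\eta)=\eta_1,\qquad h_{i+1}(\eta)=\eta_{i+1}-\tfrac12\sin(k\eta_i),\quad1\le i<k .
\]
Assumption~\ref{ass:analytic} holds with $b=1/k$ and $B=3\sqrt k$, so $\cE=O(k\log k)$ for fixed $\alpha$. With probability tending to one, $\|Y\|_2\le B$ and there is an interior global minimizer at which the term $j=k$ of Eq.~\eqref{eq:law} is at least $k\log k-O(k)$.
\end{proposition}

\section{Discussions}

The results separate the Fisher spectrum into ranges. Suppose that the model is correctly specified and satisfies Assumption~\ref{ass:analytic}. At a global minimizer the residual norm is at most $\|Y-\mu\|_2$, and Cauchy's estimate gives $\|K-F\|_2\le2B\|Y-\mu\|_2/b^2$. Eigenvalues of $F$ well above this level, which is proportional to $\sigma$, are reliable. Eigenvalues far below $\sigma^2$ but large enough for $\sigma\sqrt\lambda$ to exceed the tolerance are too small, apart from the exceptions permitted by $\cE$. In large sloppy models, the lifting of weak eigenvalues seen in \cite{WH} is thus a necessary effect of fitting noisy data.

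A lifted eigenvalue should not be read as evidence that the parameter has been learned. In Proposition~\ref{prop:circle} the data say almost nothing about $\eta_j$ for large $j$, yet $K$ has about twice as many eigenvalues as $F$ above a very small cutoff. Counts of identifiable directions should therefore use cutoffs near $\sigma^2$ in box-normalized coordinates. This is the level at which $\lambda$ and $\sigma\sqrt\lambda$ agree. The same caution applies to the Lipschitz matrix $K^{-1}J^\top$ of \cite{WH}. If $\eps\le s_{k'}(K)$, Theorem~\ref{thm:sqrt}(1) gives $s_r(K^{-1}J^\top)\le\sqrt2\,e^{\cE/r}/\sigma$, however small the Fisher eigenvalues are.

The theory has limits. The constants in Eq.~\eqref{eq:budget} are explicit but too large to predict the eigenvalues of a five-parameter model; Theorem~\ref{thm:sqrt} describes how the spectrum scales with $k$. We do not know whether the factor $\log k$ is needed when $b$ is fixed. The law gives no lift along exact null directions of $F$, as must be the case for structural symmetries. It concerns the spectrum rather than individual coordinates. Finally, it applies to the unpenalized loss on a box. A prior adds curvature of its own and can make the comparison between $F$ and $K$ unimportant in the weakest directions.

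\section{Appendices}

\subsection*{Supplementary Proofs}

We use two classical inequalities for square matrices \cite[Ch.~III]{Bhatia}. For every index set $\mathcal I$, and for $j+r-1$ at most the size of the matrices,
\begin{equation}\label{eq:GN}
\prod_{j\in\mathcal I}s_j(XM)\le\prod_{i=1}^{|\mathcal I|}s_i(X)\prod_{j\in\mathcal I}s_j(M),
\qquad
s_{j+r-1}(XM)\le s_r(X)\,s_j(M).
\end{equation}
The first is the Gel'fand--Naimark inequality. We also write
\[
Q_\eps:=\det\bigl(I+\sigma^2(K^2+\eps^2I)^{-1}F\bigr)=\frac{\det(K^2+\eps^2I+\sigma^2F)}{\det(K^2+\eps^2I)} .
\]

\paragraph{Theorem \ref{thm:sqrt}}
\begin{proof}
We reduce the theorem to the polynomial case, Lemma~\ref{lem:poly} below. Replacing $(h,Y,B,\eps)$ by $(h/\sigma,Y/\sigma,B/\sigma,\eps/\sigma^2)$ changes neither $d$ nor $Q_\eps$. To prove (1) we may therefore assume $\sigma=1\le B$.

\emph{Step 1: polynomial approximation.}
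Divide $[-1,1]$ into $\lfloor4/b\rfloor+1\le5/b$ equal intervals, each shorter than $b/2$. A \emph{cell} is obtained by fixing each coordinate at $-1$ or $1$, or letting it vary in one of these intervals. There are at most $(2+5/b)^k\le(7/b)^k$ cells. Every $\eta\in\Theta$ lies in a cell whose varying coordinates are exactly its free coordinates. Vertices of $\Theta$ can be ignored, since the claims are empty there.

Fix a cell with center $\xi$. Let $p$ be the Taylor polynomial of $h$ at $\xi$, of total degree $d$ in the varying coordinates, and put $e:=h-p$. If $\|\zeta\|_\infty\le b/2$, the function $x\mapsto h(\xi+x\zeta)$ is holomorphic and bounded by $B$ for $|x|<2$. The homogeneous Taylor term of degree $i$ therefore has norm at most $B2^{-i}$ at $\zeta$, and $\|e(\xi+\zeta)\|_2\le B2^{-d}$.

Put $B':=32B/b^2$ and $\theta:=2^{-d}$. Let $\eta$ be in the cell and let $v$ be a real unit vector. Apply Cauchy's estimates on the disc $\{\eta+xv:|x|\le b/4\}$. They show that the value and the first two derivatives along $v$ have norm at most $B'$ for $h$, at most $B'\theta$ for $e$, and hence at most $2B'$ for $p$.

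Denote by a tilde the quantities computed from $p$. If $\|Y\|_2\le B$, then $\|h-Y\|_2\le2B'$. We have
\begin{align*}
\nabla l-\nabla\tilde l&=(\nabla e)^\top(h-Y)+\tilde J^\top e,\\
v^\top(K-\tilde K)v&=\|Jv\|_2^2-\|\tilde Jv\|_2^2+\langle h-Y,\nabla^2e[v,v]\rangle+\langle e,\nabla^2p[v,v]\rangle .
\end{align*}
It follows that
\[
\|\nabla l-\nabla\tilde l\|_2\le4B'^2\theta,\qquad\|K-\tilde K\|_2\le7B'^2\theta,\qquad\|J-\tilde J\|_2\le B'\theta .
\]
By the choice of $d$, $7B'^2\theta\le2^{13}B^2b^{-4}2^{-d}\le\eps$. So at an $\eps$-stationary point,
\[
\|\nabla\tilde l\|_\infty<2\eps,\qquad\|K-\tilde K\|_2\le\eps,\qquad\|J-\tilde J\|_2\le\eps .
\]
The inequality $\|x+x'\|_2^2\le2\|x\|_2^2+2\|x'\|_2^2$ now gives
\[
\tilde K^2+4\eps^2I\preceq6(K^2+\eps^2I),\qquad
K^2+\eps^2I+F\preceq2(\tilde K^2+4\eps^2I+\tilde F).
\]
Taking determinants yields $Q_\eps\le12^k\tilde Q_{2\eps}$.

\emph{Step 2: union bound.}
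For each cell, apply Lemma~\ref{lem:poly} to its polynomial $p$ on the open face of $\Theta$ determined by the cell. Use the tolerance $2\eps$ and the threshold $\Lambda:=(7/b)^k(8dk)^{3k}/\alpha$. The exceptional events have total probability at most $\alpha$. Outside them, if $\|Y\|_2\le B$, every $\eps$-stationary point satisfies
\[
Q_\eps^{1/2}\le12^{k/2}\Lambda\le\frac1\alpha\Bigl(\frac{(24dk)^3}{b}\Bigr)^k=e^{\cE},
\]
because $\sqrt{12}\cdot7\cdot8^3<24^3$. This proves (1). For independent coordinates with bounded densities, multiply $\Lambda$ by $n^{2k}$.

\emph{Step 3: eigenvalues.}
Return to general $\sigma$, and set
\[
M:=(K^2+\eps^2I)^{1/2},\qquad X:=\sigma F^{1/2}M^{-1}.
\]
Then $Q_\eps=\prod_i(1+s_i(X)^2)$, so (1) implies
\begin{equation}\label{eq:X}
\prod_{i=1}^rs_i(X)\le e^{\cE},\qquad s_r(X)\le e^{\cE/r}\qquad(1\le r\le k').
\end{equation}
Moreover $s_j(XM)=\sigma\sqrt{\lambda_j(F)}$ and $s_j(M)\le s_j(K)+\eps$. The first inequality in Eq.~\eqref{eq:GN}, applied to the set of indices of the positive terms in Eq.~\eqref{eq:law}, gives (2). The second gives (3).
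\end{proof}

\paragraph{Corollaries \ref{cor:slope} and \ref{cor:floor}}
\begin{proof}
Under the hypotheses of Corollary~\ref{cor:slope}, $d$ is at most polynomial in $k$, so $\cE=O(k\log k)$. Apply Theorem~\ref{thm:sqrt}(3) with $r+1$ in place of $r$, and use $\log\sigma\ge-C\log k$.

For Corollary~\ref{cor:floor}, write $m=m_\eps(\tau)$ and keep $M$ and $X$ as above. Since $K\succeq0$, we have $M\preceq K+\eps I$, so $F-\tau M$ has at least $m$ positive eigenvalues. Hence $M^{-1/2}FM^{-1/2}$ has at least $m$ eigenvalues above $\tau$. This matrix has the same spectrum as the positive semidefinite matrix $F^{1/2}M^{-1}F^{1/2}=\sigma^{-1}XF^{1/2}$. Thus $s_j(XF^{1/2})>\tau\sigma$ for $j\le m$.

Apply the first inequality in Eq.~\eqref{eq:GN} to $XF^{1/2}$ with $\mathcal I=\{j\le m:\sqrt{\lambda_j(F)}<\tau\sigma\}$, and use Eq.~\eqref{eq:X}. This proves the first claim. Under the decay hypothesis, if $m>j_0$, the sum is at least $\sum_{i=1}^{m-j_0}i\log q\ge\frac12(m-j_0)^2\log q$. This proves the second.
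\end{proof}

\paragraph{Theorem \ref{thm:ribbon}}
\begin{proof}
Use the coordinates given by $u_1,\dots,u_n$, in which the coordinates of $Y$ are still independent. As in \cite{HS}, consider the convex function
\[
\varphi(y):=\max_{\eta\in\Theta}\bigl\{\langle y,h(\eta)\rangle-\tfrac12\|h(\eta)\|_2^2\bigr\}=\tfrac12\|y\|_2^2-\min_\Theta l .
\]
By Alexandrov's theorem \cite{EG}, at almost every $y$ it has a second-order expansion with a Hessian $S(y)\succeq0$.

\emph{Step 1: captured directions give large eigenvalues of $S$.}
Fix such a $y$ and any global minimizer $\eta^*$. The vector $h(\eta^*)$ is a subgradient of $\varphi$ at $y$, so it equals $\nabla\varphi(y)$. Take $\delta\in\R^n$ and a vector $v$ supported on the free coordinates. Using $\eta^*+xv$ as a competitor in the definition of $\varphi(y+x\delta)$ gives, as $x\to0$,
\[
\varphi(y+x\delta)\ge\varphi(y)+x\langle\delta,h(\eta^*)\rangle+x^2\bigl(\langle\delta,Jv\rangle-\tfrac12v^\top Kv\bigr)+o(x^2).
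\]
Hence $\delta^\top S\delta\ge2\langle\delta,Jv\rangle-v^\top Kv$ for all $\delta$ and $v$.

Choose a subspace of dimension $m_0(\tau)$ on which $F-\tau K$ is positive definite. Since $K\succeq0$, the map $J$ is injective on it. For nonzero $v$ in this subspace, apply the last inequality to the pair $(Jv,\tau v)$:
\[
(Jv)^\top S(Jv)\ge2\tau\,v^\top Fv-\tau^2v^\top Kv>\tau\|Jv\|_2^2 .
\]
So $S$ has at least $m_0(\tau)$ eigenvalues above $\tau$. If $m_0(\tau)\ge j+r$, interlacing shows that at least $r$ eigenvalues above $\tau$ remain after the first $j$ rows and columns are deleted. In terms of principal minors,
\begin{equation}\label{eq:minors}
\sum_{\mathcal I\subset\{j+1,\dots,n\},\ |\mathcal I|=r}\det S_{\mathcal I\mathcal I}>\tau^r .
\end{equation}

\emph{Step 2: expected minors.}
Let $\varphi_\nu$ be a standard mollification of $\varphi$ at scale $\nu$. It is smooth and convex, and its gradient lies in the box $\prod_i[z_i-w_i,z_i+w_i]$. Also $\nabla^2\varphi_\nu(y)\to S(y)$ as $\nu\to0$ at every point of second-order expansion.

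Fix the coordinates outside $\mathcal I$. The map $y_{\mathcal I}\mapsto\nabla_{\mathcal I}\varphi_\nu$ is injective on the set where its Jacobian determinant is positive. Indeed, if a convex function has equal gradients at two points, it is affine on the segment between them, and its Hessian is singular at both. The change of variables formula gives
\[
\int\det(\nabla^2\varphi_\nu)_{\mathcal I\mathcal I}\,dy_{\mathcal I}\le\prod_{i\in\mathcal I}2w_i .
\]
The density of $Y_{\mathcal I}$ is at most $(2\pi\sigma^2)^{-r/2}$. By Fatou's lemma, $\E\det S(Y)_{\mathcal I\mathcal I}\le\prod_{i\in\mathcal I}\omega_i$. Markov's inequality applied to Eq.~\eqref{eq:minors} proves Eq.~\eqref{eq:ribbon}.
\end{proof}

\paragraph{Theorem \ref{thm:time}}
\begin{proof}
The $i$-th Chebyshev coefficient of each channel on $[0,T]$ is at most $2Aq^{-i}$ in absolute value \cite[Thm.~8.1]{Trefethen}. Each channel is therefore uniformly within $2Aq^{-m}/(1-q^{-1})$ of a polynomial of degree less than $m$, where this polynomial is zero for $m=0$.

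Choose an orthonormal basis $v_0,\dots,v_{N-1}$ of $\R^N$ such that the span of $v_0,\dots,v_{m-1}$ contains the sample vectors of all polynomials of degree less than $m$. The component of a sampled channel along $v_m$ is then at most $2A\sqrt N\,q^{-m}/(1-q^{-1})$ in absolute value. Use this basis in each channel, and order the resulting $NL$ vectors by $m$. Then $\sum_{i>Lm}\omega_i\le\Gamma q^{-m}$. Theorem~\ref{thm:ribbon} with $j=Lm$ and $r=1$ gives, for every integer $m\ge0$,
\[
\Prob\bigl(\text{some global minimizer has }m_0(\tau)>Lm\bigr)\le\Gamma q^{-m}/\tau .
\]
This proves (1). For (2), take $m=\lceil k/L\rceil-1$, so that $Lm<k$ and $m\ge k/L-1$. On the event in (2), Eq.~\eqref{eq:rho-m} gives $m_0(\tau)=k$ for every $\tau<1/(1+\rho_0)$. Let $\tau$ increase to this value. The bound on $N$ follows by solving $\frac12\le2\Gamma q^{1-k/L}$.
\end{proof}

\paragraph{Proposition \ref{prop:ode}}
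\begin{proof}
By Cauchy's estimate, $f$ is $(V/a)$-Lipschitz in the maximum norm on each polydisc of radius $a$ centered at a point $(x(t,\eta),\eta)$. Let $\|\zeta-\eta\|_\infty<b$, and put
\[
u(t):=\|x(t,\zeta)-x(t,\eta)\|_\infty+\|\zeta-\eta\|_\infty .
\]
As long as $u<a$, we have $u(t)\le u(0)+(V/a)\int_0^tu$. Gronwall's inequality gives $u(t)<be^{VT/a}=a$. So the solution exists on $[0,T]$, depends holomorphically on $\zeta$, and is bounded by $A_0+a$.

For real $\eta$, Picard's theorem in complex time extends the solution to the disc of radius $a/V$ about each point of $[0,T]$, with the same bound. These extensions agree on overlaps by the identity theorem. Every point of $\mathcal B_q$ lies within the minor semiaxis $\frac T4(q-q^{-1})<a/V$ of $[0,T]$.
\end{proof}

\paragraph{Proposition \ref{prop:circle}}
\begin{proof}
Let $Y_j\in\R^2$ be the $j$-th block of the data. Up to a constant,
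\[
l(\eta)=-\sum_jq^{-j}\|Y_j\|_2\cos(\pi\eta_j-\arg Y_j).
\]
Almost surely the unique minimizer is the interior point $\eta_j=\arg Y_j/\pi$. There both matrices are diagonal, with $F_{jj}=\pi^2q^{-2j}$ and $K_{jj}=\pi\|Y_j\|_2\sqrt{F_{jj}}$. We have $\Prob(\|Y_j\|_2<1/k)\le1/(2k^2)$ and $\Prob(\|Y_j\|_2>k)\le e^{-(k-1)^2/2}$. With probability tending to one, therefore, $(\pi/k)F^{1/2}\preceq K\preceq\pi kF^{1/2}$.
\end{proof}

\paragraph{Proposition \ref{prop:chaos}}
\begin{proof}
On the complex neighborhood of radius $1/k$, $|h_i|\le2+\frac12\cosh1<3$. Define
\[
\eta_1^*=Y_1,\qquad\eta_{i+1}^*=Y_{i+1}+\tfrac12\sin(k\eta_i^*).
\]
With probability tending to one, all $|Y_i|<\frac12$. Then $\|Y\|_2\le B$, the point $\eta^*$ is interior, and its residual is zero, so $K=F$. The Jacobian is lower bidiagonal with unit diagonal, and
\[
(J^{-1})_{k1}=\prod_{i<k}\tfrac k2\cos(k\eta_i^*),\qquad\|J^{-1}\|_2\le\sum_{i=0}^{k-1}(k/2)^i\le k^k .
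\]
Given $Y_1,\dots,Y_{i-1}$, the variable $k\eta_i^*$ is normal with variance one. For a standard normal $Z$, the constant $C_0:=\sup_x\E|\cos(x+Z)|^{-1/2}$ is finite and at least one. Successive conditioning and Markov's inequality give $\prod_{i<k}|\cos(k\eta_i^*)|\ge(2C_0)^{-2k}$ with probability at least $1-2^{-k}$. On these events,
\[
\eps\le\lambda_k(F)\le(2/k)^{2k-2}(2C_0)^{4k}.
\]
The last term of Eq.~\eqref{eq:law} is thus at least $\log\bigl(\sigma/(2\sqrt{\lambda_k(F)})\bigr)\ge k\log k-O(k)$.
\end{proof}

\subsection*{Supplementary Lemmas}

We use B\'ezout's theorem in the following form. The number of solutions with nonsingular Jacobian of a square polynomial system is at most the product of the degrees.

\begin{lemma}[Mean Jacobian of a bounded algebraic map]\label{lem:bezout}
Let $G:\R^k\times\R^n\to\R^k$ and $\Phi:\R^k\times\R^n\to\R^r$ be polynomial maps of degree at most $D\ge1$, where $r\ge0$. Let $\Sigma$ be a relatively open subset of $\{G=0,\ \det\partial_\eta G\ne0\}$ on which $\Phi\in[-1,1]^r$. Near each of its points, $\Sigma$ is the graph of a smooth function $\eta(y)$. Let $H$ be the $r\times n$ derivative of $y\mapsto\Phi(\eta(y),y)$ at that point. If $Y\sim\mathcal N(\mu,I_n)$, then
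\[
\E\sum_{\eta:\,(\eta,Y)\in\Sigma}\sqrt{\det HH^\top}\ \le\ D^{k+r},
\]
where the determinant is $1$ for $r=0$. If instead $Y$ has independent coordinates with densities at most $\frac12$, the bound is $n^rD^{k+r}$.
\end{lemma}

\begin{proof}
For $r=0$ this is B\'ezout's theorem. Let $r\ge1$. In the Gaussian case we may translate $y$ so that $\mu=0$. Let $W$ be an $n\times(r+1)$ matrix of independent standard normal entries. For $u$ in the unit sphere $\mathbb S^r$, let the columns of $E_u$ be an orthonormal basis of $u^\perp$.

For fixed $W$, the set
\[
\Sigma_W:=\{(\eta,u)\in\R^k\times\mathbb S^r:(\eta,Wu)\in\Sigma\}
\]
is an $r$-dimensional manifold, and its projection to $\mathbb S^r$ is a local diffeomorphism. In the metric pulled back from the sphere, the map $(\eta,u)\mapsto\Phi(\eta,Wu)$ has Jacobian $|\det(HWE_u)|$. Every point at which this Jacobian is nonzero and the map takes the value $x$ is a nonsingular solution of
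\[
G(\eta,Wu)=0,\qquad\Phi(\eta,Wu)=x,\qquad\|u\|_2^2=1 .
\]
This system has $k+r+1$ equations and unknowns, so there are at most $2D^{k+r}$ such points. Since $x\in[-1,1]^r$, the area formula \cite{EG} gives
\begin{equation}\label{eq:area}
\int_{\mathbb S^r}\ \sum_{\eta:\,(\eta,Wu)\in\Sigma}|\det(HWE_u)|\,du\ \le\ 2^{r+1}D^{k+r}.
\end{equation}

For fixed $u$, the vector $Wu$ and the matrix $WE_u$ are independent and standard Gaussian. The points $\eta$ in the sum and their matrices $H$ depend only on $Wu$. Conditionally on $Wu$, the mean of $|\det(HWE_u)|$ is $\gamma_r\sqrt{\det HH^\top}$. Here $\gamma_r$ is the mean absolute determinant of an $r\times r$ standard Gaussian matrix. With $\Gamma$ denoting Euler's function,
\[
\gamma_r=\frac{2^{r/2}\,\Gamma(\frac{r+1}2)}{\sqrt\pi},\qquad
|\mathbb S^r|=\frac{2\pi^{(r+1)/2}}{\Gamma(\frac{r+1}2)},\qquad
\gamma_r|\mathbb S^r|=2(2\pi)^{r/2}.
\]
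Taking expectations in Eq.~\eqref{eq:area} bounds the required mean by $(2/\pi)^{r/2}D^{k+r}\le D^{k+r}$.

In the second case, the Cauchy--Binet formula bounds $\sqrt{\det HH^\top}$ by the sum of the absolute values of the at most $n^r$ maximal minors of $H$. For each minor, fix the coordinates of $y$ outside its $r$ columns. The area formula and B\'ezout's theorem, applied to $G=0$ and $\Phi=x$, bound the integral over the remaining coordinates, summed over $\eta$, by $2^rD^{k+r}$. The density of those coordinates is at most $2^{-r}$.
\end{proof}

\begin{lemma}[Polynomial models]\label{lem:poly}
Let $\sigma=1$, let the model $p:\R^k\to\R^n$ be a polynomial of degree at most $d\ge1$, and let $Y\sim\mathcal N(\mu,I_n)$. For all $\eps>0$ and $\Lambda>0$,
\[
\Prob\bigl(\exists\,\eta\in(-1,1)^k:\ \|\nabla l\|_\infty<\eps,\ Q_\eps>\Lambda^2\bigr)\ \le\ \frac{(8dk)^{3k}}{\Lambda}.
\]
If $Y$ has independent coordinates with densities at most $\frac12$, the bound is multiplied by $n^{2k}$.
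\end{lemma}

\begin{proof}
Write $g(\eta,y):=\nabla_\eta l=J^\top(p(\eta)-y)$, so that $\partial_\eta g=K$ and $\partial_yg=-J^\top$. As polynomials in $(\eta,y)$, the entries of $g$ have degree at most $2d-1$, and those of $K$ and $F$ have degree at most $2d-2$.

\emph{Step 1: selecting a point for almost every exceptional $y$.}
Let $\cA\subset\R^k\times\R^n$ be the open set on which the following $2k+1$ polynomials are all positive:
\[
1-\eta_i^2,\qquad\eps^2-g_i^2\quad(1\le i\le k),\qquad
\det(K^2+\eps^2I+F)-\Lambda^2\det(K^2+\eps^2I).
\]
The event in the lemma is that the fiber $\cA_Y$ is nonempty. Let $\Psi$ be the product of these polynomials. Its degree is at most
\[
2k+k(4d-2)+k(4d-4)\le D:=8dk-1 .
\]

For each $y$, Sard's theorem shows that the critical values of $\eta\mapsto\nabla_\eta\log\Psi$ on $\cA_y$ form a null set. The set of pairs $(c,y)$ for which $c$ is such a critical value is a countable union of compact sets. By Fubini's theorem, we can fix $c\in\R^k$ that is a regular value for almost every $y$. Put
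\[
G:=\nabla_\eta\Psi-c\Psi,\qquad\Sigma:=\{(\eta,y)\in\cA:\ G=0,\ \det\partial_\eta G\ne0\}.
\]
A nonempty fiber $\cA_y$ is open and bounded. The function $\Psi e^{-\langle c,\eta\rangle}$ is positive on it and zero on its boundary, so it attains its maximum in $\cA_y$. At a maximizer, $\nabla_\eta\log\Psi=c$. Hence $G=0$ and $\partial_\eta G=\Psi\,\nabla_\eta^2\log\Psi$ there, and this matrix is invertible when $c$ is a regular value. Thus $\Sigma_y\ne\emptyset$ for almost every $y$ with $\cA_y\ne\emptyset$.

\emph{Step 2: the selection is steep.}
Let $\Phi:=(\eta,g/\eps)$. It has degree at most $D$ and takes values in $[-1,1]^{2k}$ on $\Sigma$. Let $H$ be its $2k\times n$ derivative along a local section $\eta(y)$ of $\Sigma$, with upper and lower blocks $H_1$ and $H_2$. The chain rule gives $\eps H_2=KH_1-J^\top$. This replaces Eq.~\eqref{eq:response} by
\[
J^\top=UH,\qquad U:=[\,K\ \ {-\eps I}\,],\qquad UU^\top=K^2+\eps^2I .
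\]
Since $U^\top(UU^\top)^{-1}U$ is an orthogonal projector,
\[
J(K^2+\eps^2I)^{-1}J^\top=H^\top U^\top(UU^\top)^{-1}UH\preceq H^\top H .
\]
For $\mathcal I\subset\{1,\dots,2k\}$, let $H_{\mathcal I}$ consist of the corresponding rows of $H$. At every point of $\Sigma$,
\[
\Lambda^2<Q_\eps=\det\bigl(I_n+J(K^2+\eps^2I)^{-1}J^\top\bigr)\le\det(I_{2k}+HH^\top)=\sum_{\mathcal I}\det H_{\mathcal I}H_{\mathcal I}^\top .
\]
Consequently $\Lambda<\sum_{\mathcal I}\sqrt{\det H_{\mathcal I}H_{\mathcal I}^\top}$.

\emph{Step 3: counting.}
Because $Y$ has a density, Steps 1 and 2 and Lemma~\ref{lem:bezout}, applied to each $\Phi_{\mathcal I}$, give
\[
\Lambda\,\Prob(\cA_Y\ne\emptyset)\le\sum_{\mathcal I}\E\sum_{\eta\in\Sigma_Y}\sqrt{\det H_{\mathcal I}H_{\mathcal I}^\top}
\le\sum_{\mathcal I}D^{k+|\mathcal I|}=D^k(1+D)^{2k}\le(8dk)^{3k}.
\]
For independent coordinates with bounded densities, the last sum becomes $D^k(1+nD)^{2k}\le n^{2k}(8dk)^{3k}$.
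\end{proof}

\end{document}
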